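# Simultaneous Node Density and Cell Shape Control using Quasiconformal Pre-Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving the nodes of a mesh concentrates them where they are needed, but tends to flatten its cells. In this work, we determine in every dimension $d\ge2$ which target densities can be resolved with bounded cell distortion, while connectivity, outer boundary and embedded shape stay fixed. Away from boundary and shape, these are exactly the densities lying in $L^p$ for some $p>1$. Each of them is transported into $L^q$, for any prescribed finite $q$, by a quasiconformal map whose distortion depends only on $d$, $p$ and $q$. This is a converse to Gehring's higher integrability theorem. The maps can be realized by relocating the nodes of any quasi-uniform simplicial mesh. As a consequence, node relocation with shape regular cells attains the convergence rate of optimal adaptive refinement for arbitrary interior singularities of class $W^{2,\tau}$, $\tau>2d/(d+2)$.

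## 1 Introduction

An accurate finite element solution makes two demands on its mesh. Nodes have to be dense where the solution is rough, and cells must not become flat. Local refinement meets both. In shape optimization, however, one prefers to keep the connectivity of the mesh and only move its nodes, and then the two demands compete.

Many strategies for moving nodes are available. Luft and Schulz [1], building on their pre-shape calculus [2], regularize shape optimization problems by a functional which tracks a target node density $f$. They obtain deformations that attain the target and fix both the shape and the outer boundary. As in the deformation method of [3], this rests on the theorem of Dacorogna and Moser [4], and it gives no bound on cell shapes that is uniform in the target. The design of targets that improve the solution of the state equation is left in [1] for further work. The variational methods surveyed in [5] and the target-matrix method of [6] weigh cell size against cell shape. In [7], nodes are moved by a shape optimization algorithm, whose convergence is shown in one dimension. For local refinement, the best possible rates are known on whole scales of Sobolev and Besov spaces [8, 9]. We know of no comparable result for node relocation with shape regular cells in dimension $d\geq2$.

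There is a geometric reason for this gap. As the mesh size tends to zero, shape regular relocations become quasiconformal maps, and node densities become Jacobians of such maps. By Gehring's theorem [10], these Jacobians lie locally in $L^p$ for some $p>1$. Which weights occur is the quasiconformal Jacobian problem of David and Semmes [11]. Positive answers are known for weights built from certain potentials [12, 13]. On the other hand, Bishop [14] found an $A_1$ weight comparable to no quasiconformal Jacobian, and by [15] there is a null set on which no such Jacobian blows up. Hence even a pointwise lower bound $cf$ for the node density is impossible for general $f\in L^p$. The authors of [16] achieve such a bound in the plane, but without bounding the distortion.

In this work, we show that these obstructions disappear once lack of resolution is measured by a finite moment, however high. Let $1<p<q<\infty$, and let $f\in L^p$ be supported in a fixed compact set away from boundary and shape. We construct a deformation $\Phi$ with distortion at most $K(d,p,q)$ whose node density $\rho_\Phi=\det D\Phi^{-1}$ satisfies
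$$\int f\,(f/\rho_\Phi)^{q-1}\,dx\le C\|f\|_{L^p}^q .$$
Nothing is assumed about the geometry of $f$. For targets reaching the boundary or the shape we find the necessary and sufficient condition (Theorem 1). We then transfer the result to meshes (Theorem 2). If $y\in W^{2,\tau}$ with $\tau>2d/(d+2)$ is of class $H^2$ near boundary and shape, then the nodes of any quasi-uniform mesh with $N$ cells can be moved so that all cells stay shape regular and linear elements approximate $y$ in $H^1$ with error $O(N^{-1/d})$ (Theorem 3). Rate and range of $\tau$ are those of optimal refinement.

The construction alternates two steps on the superlevel sets of a maximal function. The first lowers the distortion at every point. A divergence estimate on small sets, and its use for lowering an energy with invertible derivative on the set where an iteration continues, appear in [17, Section 4] in the parameterization of chord-arc hypersurfaces. We do not claim this mechanism as new, but prove a version that also controls the Jacobian. It draws on the weak type argument of De Philippis and Rindler [18], on the failure of rank-one convexity discovered by Iwaniec [19], and on the corrugations of Nash and Kuiper [20, 21]. The second step is the main new ingredient. It is a random bending of an arbitrary sparse set, which lowers the expected value of an energy combining distortion and inverse Jacobian at each point of the set. For this we need a quantitative substitute for the normal directions that [18, 22] provide for singular measures.

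Section 2 contains the construction and the characterization of resolvable targets. Section 3 treats meshes and convergence rates.

## 2 Theoretical Aspects of Parameterization Tracking with Bounded Distortion

We fix the setting in Section 2.1. In Section 2.2 we construct deformations that gain a small power of the target, and in Section 2.3 we compose finitely many of them.

### 2.1 Preliminaries for Tracking with Bounded Distortion

#### 2.1.1 Pre-Shape Spaces and Target Densities

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be bounded and open. For a hold-all domain $\mathbb D$ containing a shape $\Gamma$, one takes $\Omega=\operatorname{int}(\mathbb D)\setminus\Gamma$. We put $\delta_\Omega(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$. Matrices carry the Frobenius norm and product, $a\otimes b=ab^T$, and distortion is measured by the condition number
$$\kappa(A)=|A|\,|A^{-1}|.$$

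A homeomorphism $\Phi\in W^{1,d}_{\rm loc}$ of $\mathbb R^d$ is *$K$-quasiconformal* if $J_\Phi:=\det D\Phi>0$ and $\kappa(D\Phi)\le K$ almost everywhere. Those equal to the identity outside $\Omega$ form our space of volume pre-shapes $\operatorname{QC}_K(\Omega)$. As required in [1], they fix $\partial\mathbb D\cup\Gamma$ pointwise. We write $\operatorname{Diff}_c(\Omega)$ for the smooth diffeomorphisms equal to the identity outside a compact subset of $\Omega$. Note that a smooth map with positive Jacobian which is the identity outside a compact set is a covering of $\mathbb R^d$, hence a diffeomorphism.

Let $\langle f\rangle_Q$ be the mean of $f$ over $Q$. We use the following classical facts on $K$-quasiconformal maps [10, 23, 24].

- **(Q1)** The inverse is $K$-quasiconformal, and the change of variables formula holds.
- **(Q2)** Every sequence in $\operatorname{QC}_K(\Omega)$ has a subsequence converging uniformly to an element of $\operatorname{QC}_{K'}(\Omega)$, where $K'=K'(d,K)$.
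- **(Q3)** If $|x-z|\le H|z'-z|$, then $|\Phi(x)-\Phi(z)|\le C(d,K,H)|\Phi(z')-\Phi(z)|$.
- **(Q4)** There are $r>1$ and $C$, depending on $d$ and $K$, with $\langle J_\Phi^r\rangle_Q^{1/r}\le C\langle J_\Phi\rangle_Q$ for all cubes $Q$.

A pre-shape $\Phi$ turns the uniform node density into $\rho_\Phi=J_\Psi$, where $\Psi=\Phi^{-1}$. For a target $f\ge0$ and $1<q<\infty$ we consider
$$\mathfrak R_q(\Phi)=\int_\Omega f^q\rho_\Phi^{1-q}\,dx=\|\Psi_*f\|_{L^q(\Omega)}^q,\qquad \Psi_*f=(f/J_\Psi)\circ\Psi^{-1}. \tag{1}$$
If $\int_\Omega f=|\Omega|$, then $\mathfrak R_2(\Phi)-|\Omega|=\int_\Omega(\rho_\Phi-f)^2/\rho_\Phi$. Up to a factor, this is the volume tracking functional of [1] with weight $1/\rho_\Phi$. Larger $q$ penalize a lack of nodes more severely.

Fix a Whitney decomposition of $\Omega$ into cubes with $\operatorname{diam}Q\le\operatorname{dist}(Q,\partial\Omega)\le4\operatorname{diam}Q$ [25, Ch. VI], and define
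$$\beta_pf=\sum_Q\langle|f|^p\rangle_Q^{1/p}\,\mathbf 1_Q,\qquad \|f\|_{p,q}=\|\beta_pf\|_{L^q(\Omega)} .$$
For $p\le q$ we have $\|f\|_{p,q}\le\|f\|_{q,q}=\|f\|_{L^q}$. On functions supported in a fixed compact subset of $\Omega$, the norm $\|\cdot\|_{p,q}$ is equivalent to the $L^p$ norm.

#### 2.1.2 Chains of Sparse Sets

An *$\varepsilon$-chain* is a sequence of bounded open sets $U_0\Supset U_1\Supset\cdots$, eventually empty, whose distance functions $\delta_k=\delta_{U_k}$ satisfy
$$|U_{k+1}\cap B(x,\delta_k(x))|\le\varepsilon^d\,|B(x,\delta_k(x))|\qquad\text{for all }x\in U_k. \tag{2}$$
This implies $\delta_{k+1}\le\varepsilon\delta_k$.

Each $U_k$ has a locally finite family of *Whitney balls* $B_j=B(x_j,r_j)$, $r_j=\delta_k(x_j)/4$, such that the balls $B(x_j,r_j/2)$ cover $U_k$. The family splits into $N_d$ classes of pairwise disjoint balls, where $N_d$ depends only on $d$. We choose $\chi_j\in C_c^\infty(B_j,[0,1])$ equal to $1$ on $B(x_j,r_j/2)$ with $|D^n\chi_j|\le C_nr_j^{-n}$, and put $\theta_j=\chi_j/\sum_i\chi_i$.

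A smooth matrix field $A$ on $\mathbb R^d$ with positive determinant is *regular at level $k$* if $\delta_k|DA|\le|A|$. Integration along segments then gives
$$|A(y)-A(x)|\le C\theta|A(x)|\qquad\text{if } |y-x|\le\theta\delta_k(x),\ \theta\le\tfrac12. \tag{3}$$
In particular, $A$ is constant up to a relative error $O(\varepsilon)$ on every Whitney ball of $U_n$ with $n>k$.

We also need smoothing at a variable scale. For a positive $1$-Lipschitz function $r$ on $\mathbb R^d$ there is a smooth $\tilde r$ with $c_dr\le\tilde r\le r$, $|\nabla\tilde r|\le1$ and $\tilde r|D^2\tilde r|\le1$. One may take a small multiple of the regularized distance to the graph of $r$ [25, Ch. VI]. With an even mollifier $\varphi\geq0$ supported in the unit ball, let
$$S_{\tilde r}v(x)=\int v(x+\tilde r(x)z)\varphi(z)\,dz .$$
This operator reproduces affine maps $P$. Differentiating its kernel gives
$$\tilde r(x)^i\,|D^i(S_{\tilde r}v-P)(x)|\le C_d\sup_{B(x,\tilde r(x))}|v-P|,\qquad i=0,1,2. \tag{4}$$

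### 2.2 Simultaneous Control of Cell Shapes and Cell Volumes

In Lemmas 1, 3 and 4 an $\varepsilon$-chain is given. The constants there do not depend on the chain, on $k$ or on $\varepsilon$. All random objects take finitely many values, and statements without an expectation hold for every outcome.

#### 2.2.1 Vector Fields with Positive Divergence on Sparse Sets

**Lemma 1 (Expanding Fields).** *There is $C_0=C_0(d)$ such that, for small $\varepsilon$ and every $k$, some $w_k\in C_c^\infty(U_k,\mathbb R^d)$ satisfies $|Dw_k|\le C_0$ everywhere and*
$$\operatorname{div}w_k\ge1,\qquad \delta_{k+2}|D^2w_k|\le C_0\varepsilon\qquad\text{on }U_{k+2}.$$
*In particular, $|w_k|\le C_0\delta_k$.*

*Proof.* We first solve a periodic problem. Let $E$ be a measurable subset of the unit torus with $|E|\le1/2$. Consider matrix fields $M=gI+\Sigma$, where $g\in L^2$ vanishes outside $E$ and $\Sigma\in L^2$ has divergence-free rows. Then
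$$\Delta^{-1}\sum_{i,j}\partial_i\partial_jM_{ij}=g-\int g .$$
The right hand side equals $-\int g$ on at least half of the torus. The operator on the left is of weak type $(1,1)$ by Calderón–Zygmund theory, so $|\int g|\le C\|M\|_{L^1}$. By the Hahn–Banach theorem there is a matrix field $H$ with $|H|\le C$ and $\int H:M=\int g$ for all such $M$. Taking $g=0$ shows that $H$ is the derivative of a periodic Lipschitz field. Taking $\Sigma=0$ shows that this field has divergence $1$ almost everywhere on $E$.

Now let $B_j$ be one of the finitely many Whitney balls of $U_k$ meeting $U_{k+1}$. By (2), the projection of $U_{k+1}\cap B_j$ to a torus of side length $C\varepsilon r_j$ fills at most half of it. Rescaling gives $v_j$ with $|Dv_j|\le C$, $|v_j|\le C\varepsilon r_j$ and $\operatorname{div}v_j=1$ almost everywhere on $U_{k+1}\cap B_j$. The field $v=\sum_j\theta_jv_j$ has compact support in $U_k$ and satisfies $|Dv|\le C_1(d)$. Moreover, $\operatorname{div}v\ge1-C\varepsilon\ge3/4$ almost everywhere on $U_{k+1}$.

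Take $r=\delta_{k+1}+\iota$ with a small constant $\iota>0$, and put $\varrho=\min\{1/2,1/(4C_1)\}\,\tilde r$. For small $\iota$, the field $w_k=2S_\varrho v$ has compact support in $U_k$, and $c\,\delta_{k+1}\le\varrho\le\delta_{k+1}$ on $U_{k+2}$. The formula
$$DS_\varrho v(x)=\int Dv(x+\varrho z)\,(I+z\otimes\nabla\varrho)\,\varphi(z)\,dz$$
gives $|Dw_k|\le C$ everywhere and $\operatorname{div}w_k\ge2(3/4-1/4)$ on $U_{k+2}$. On this set, (4) yields $|D^2w_k|\le C/\delta_{k+1}\le C\varepsilon/\delta_{k+2}$. ∎

#### 2.2.2 Pointwise Reduction of Distortion

Let $F=\log\kappa$ on matrices of positive determinant. We regard $DF(A)$ as a matrix and write $D^2F(A)[Z]^2$ for the second derivative in direction $Z$. Where $DF(A)$ is invertible, Lemma 1 lets us lower $F$ to first order. Elsewhere, $F$ can be lowered to second order.

**Lemma 2 (Concave Rank-One Directions).** *There is $F_0=F_0(d)>\log d$ with the following property. If $F(A)\ge F_0$ and $DF(A)$ is singular, then there are $a,b\in\mathbb R^d$ with*
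$$DF(A)b\ne0,\qquad DF(A):a\otimes b=0,\qquad D^2F(A)[a\otimes b]^2<0 .$$

*Proof.* Put $X=AA^T/|A|^2$, $Y=(AA^T)^{-1}/|A^{-1}|^2$ and $\psi(t)=F((I+t\,a\otimes n)A)-F(A)$. With $t'=t/(1+t\,a\cdot n)$ we have
$$2\psi(t)=\log\big(1+2t\,a\cdot Xn+t^2|a|^2n\cdot Xn\big)+\log\big(1-2t'a\cdot Yn+t'^2|n|^2a\cdot Ya\big).$$
Hence $\psi'(0)=a\cdot(X-Y)n$, which means $DF(A)A^T=X-Y$. Also
$$\psi''(0)\le|a|^2\,n\cdot Xn+|n|^2\,a\cdot Ya+2(a\cdot n)(a\cdot Yn). \tag{5}$$

In a common orthonormal eigenbasis $(e_i)$, the eigenvalues satisfy $\sum X_i=\sum Y_i=1$ and $X_iY_i=\nu^2$, where $\nu=e^{-F(A)}$. Since $X-Y$ is singular, for $\nu<1/d$ there are three distinct indices with $Y_1\ge1/d$, $X_2=Y_2=\nu$ and $X_3\ge1/d$. In particular, this case does not occur for $d=2$. We have $X_1,Y_3\le d\nu^2$. For $0<\theta<1$ choose
$$a=\theta(X_3-Y_3)e_1+e_2+e_3,\qquad n=e_1-e_2+\theta(Y_1-X_1)e_3 .$$
Then $\psi'(0)=0$ and $(X-Y)n\neq0$. Both $n\cdot Xn$ and $a\cdot Ya$ are $O(\theta^2+\nu)$, while $a\cdot n=-1+O(\theta)$ and $a\cdot Yn=\theta X_3Y_1+O(\nu)$. So (5) gives
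$$\psi''(0)\le-2\theta/d^2+C(\theta^2+\nu).$$
This is negative if first $\theta$ and then $\nu$ are small. Take $b=A^Tn$. ∎

**Lemma 3 (Reduction of Distortion).** *For $s>0$ there is $m=m(d,s)>0$ such that*
$$W(A)=\kappa(A)^m(\det A)^{-s}$$
*has the following property. Let $0<t\le t_0(d,s)$, $\mu>0$ and $\varepsilon\le\varepsilon_0(d,s,t,\mu)$. Let $A$ be regular at level $k$, with $F(A)\le F_0+3$ on $U_k$. Then there is a random $u\in C_c^\infty(U_{k+1},\mathbb R^d)$ with $|Du|\le C(d)\,t|A|$, such that $A+Du$ is regular at level $k+4$ and, at every point of $U_{k+4}$,*
$$F(A+Du)\le\max\{F(A)-t^2/40,\ F_0+1\},\qquad \mathbb E\,W(A+Du)\le(1+\mu)W(A).$$

*Proof.* We first construct increments of matrices. Consider a matrix in $\mathcal R=\{F_0\le F\le F_0+4\}$ at which $DF$ is singular, with vectors $a_0,b$ from Lemma 2. On a conical neighborhood, put $g(A)=DF(A)b/|DF(A)b|^2$. Let $a(A)$ be the positive multiple of $a_0-(DF(A):a_0\otimes b)\,g(A)$ for which $D^2F(A)[a\otimes b]^2=-8$. Both $a$ and $g$ are smooth and homogeneous of degree one, with $DF:a\otimes b=0$ and $DF:g\otimes b=1$. For
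$$Z=(\tau a(A)\cos\vartheta+2\tau^2g(A)\cos2\vartheta)\otimes b \tag{6}$$
and every phase $\vartheta$, Taylor's formula gives
$$F(A+Z)-F(A)=2\tau^2\cos2\vartheta-4\tau^2\cos^2\vartheta+O(|\tau|^3)=-2\tau^2+O(|\tau|^3).$$
Where $DF$ is invertible we use instead
$$Z=-\tau^2DF(A)^{-T}B,\qquad |B|\le C_0,\quad \operatorname{tr}B\ge1, \tag{7}$$
for which $F(A+Z)-F(A)\le-\tau^2+O(\tau^4)$.

The set $\mathcal R$ is compact up to scaling. So it is covered by finitely many sets $\{\zeta_i>1/2\}$, where the functions $\zeta_i$ with values in $[0,1]$ are smooth, scale invariant and compactly supported up to scaling. We arrange that (7) is defined near the support of $\zeta_0$, and that for $i\ge1$ an increment (6) with data $a_i,g_i,b_i$ is defined near the support of $\zeta_i$. On these supports, for small $|\tau|$,
$$F(A+Z(\tau))\le F(A)-\frac{\tau^2}2,\qquad \frac12\sum_\pm\det(A+Z(\pm\tau))^{-s}\le e^{C_s\tau^2}(\det A)^{-s}. \tag{8}$$
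We set $m=2C_s$. Then $\frac12\sum_\pm W(A+Z(\pm\tau))\le W(A)$.

Next we realize these increments by vector fields. We use the Whitney balls of $U_{k+1}$, and on $U_{k+1}$ we replace $A$ by $\hat A=\sum_j\theta_jA(x_j)$. By (3), $|\hat A-A|\le C\varepsilon|A|$, and
$$\delta_{k+1}^n|D^n\hat A|\le C_n|A|\qquad\text{for all }n. \tag{9}$$

We perform one substep for each pair consisting of an index $i\geq1$ and a class of balls. Draw a new fair sign. On each ball of the class that meets $U_{k+2}$, put $\tau=\pm t\chi_j\zeta_i(\hat A)$, $\vartheta=\lambda\,b_i\cdot x/r_j$ and
$$\hat u=\frac{r_j}\lambda\big(\tau a_i(\hat A)\sin\vartheta+\tau^2g_i(\hat A)\sin2\vartheta\big).$$
Put $\hat u=0$ elsewhere, and replace $\hat A$ by $\hat A+D\hat u$. By (9), $D\hat u$ equals (6) up to an error $O(1/\lambda)|A|$. The new $\hat A$ satisfies (9) again, with constants depending on $\lambda$. In a last substep we put $\tau=t\zeta_0(\hat A)$ and
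$$\hat u=-\tau^2DF(\hat A)^{-T}w_{k+2}.$$
Since $|w_{k+2}|\le C_0\varepsilon\delta_{k+1}$, its derivative is $-\tau^2DF(\hat A)^{-T}Dw_{k+2}+O(\varepsilon)|A|$. On $U_{k+4}$ the main term has the form (7).

Let $u$ be the sum of all $\hat u$. The number of substeps depends only on $d$. Choosing the frequencies $\lambda$ successively large, and then $\varepsilon$ small, makes all relative errors as small as we wish compared with $\min\{\mu,t^2\}$. Thus $|Du|\le Ct|A|$. The bound on $\mathbb EW$ follows by averaging over the signs one after another.

The bound on $F$ is clear where $F(A)<F_0+1/2$. At any other point of $U_{k+4}$, some $\zeta_i(\hat A)$ exceeds $1/2$ initially. It stays above $1/4$, because $\hat A$ changes by $O(t)|A|$ in total. Hence $|\tau|\ge t/4$ in at least one substep, which lowers $F$ by $t^2/32$. By (8), no substep raises $F$, apart from the small errors.

Finally, (9) and Lemma 1 give $\delta_{k+4}|D(A+Du)|\le C(d,s,t,\mu)\,\varepsilon|A|$ on $U_{k+4}$. This proves regularity for small $\varepsilon$. ∎

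#### 2.2.3 Expansion in the Mean by Random Bending

A thin sheet whose ends are held in place can only be lengthened by bending it. To bend it without shearing, one needs a function that is uniformly small but whose gradient on the sheet is the normal direction. A general sparse set has no such direction at any given scale. We find one, at a random scale, by comparing averages of the fields $w_k$.

**Lemma 4 (Random Bending).** *Let $W$ be as in Lemma 3. There are $l\in\mathbb N$ and $\gamma,C>0$, depending only on $d$ and $s$, with the following property. Let $0<t\le t_0(d,s)$ and $\varepsilon\le\varepsilon_0(d,s,t)$. Let $A$ be regular at level $k$, with $F(A)\le F_0+3$ on $U_k$. Then there is a random $u\in C_c^\infty(U_{k+1},\mathbb R^d)$ with $|Du|\le Ct|A|$, such that $A+Du$ is regular at level $k+l$ and*
$$\mathbb E\,W(A+Du)\le(1-\gamma t^2)\,W(A)\qquad\text{at every point of }U_{k+l}.$$

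*Proof.* We begin with an algebraic claim. For a matrix $A$ with $F(A)\le F_0+3$ and a vector $\xi$ with $1/d\le|\xi|\le C_0$, there are vectors with $|a|,|c|,|c'|\le C|A|$ and $|b|\le C$ such that
$$DW(A):c'\otimes\xi+\tfrac14D^2W(A)[a\otimes b+c\otimes\xi]^2\le-W(A). \tag{10}$$
By homogeneity and compactness, it suffices to achieve strict inequality for each single pair $(A,\xi)$. If $DW(A)\xi\ne0$, take $a=c=0$ and a suitable $c'$.

Suppose $DW(A)\xi=0$. Since $W$ is invariant under rotations, $T=DW(A)A^T$ is symmetric. Since $W$ is homogeneous of degree $-ds$, we have $\operatorname{tr}T<0$. Let $e$ be a unit eigenvector of $T$ with negative eigenvalue. The vector $\nu=A^{-T}\xi$ satisfies $T\nu=0$, so $e\perp\nu$. For the skew matrix $S=\nu\otimes e-e\otimes\nu$, differentiating $W(e^{tS}A)=W(A)$ twice gives
$$D^2W(A)[SA]^2=-T:S^2=|\nu|^2\,e\cdot Te<0 .$$
As $SA=\nu\otimes A^Te-e\otimes\xi$, a large multiple of $SA$ proves the claim.

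Next we choose the scale. Let $R\in\mathbb N$ and $l=3\cdot2^R+2$. Draw $\varrho\in\{1,\dots,R\}$ uniformly, and then draw uniformly one of the dyadic blocks of length $2^\varrho$ in $\{1,\dots,2^R\}$. Let $v$ and $v'$ be the averages of $w_{k+3i}$ over the indices $i$ in the first and in the second half of this block. We claim that at every point
$$\mathbb E\,|Dv-Dv'|^2\le4C_0^2/R. \tag{11}$$
Indeed, let $E_\varrho\in[0,C_0^2]$ be the mean, over all blocks of length $2^\varrho$, of the squared norm of the block average of $Dw_{k+3i}$. By the parallelogram identity, the expectation conditional on $\varrho$ equals $4(E_{\varrho-1}-E_\varrho)$. The sum over $\varrho$ telescopes.

Let $i_*$ be the last index of the first half, and put $n=k+3i_*+2$. Then $v'$ is supported in $U_{n+1}$, and Lemma 1 gives
$$\operatorname{div}v\ge1,\qquad \delta_n|D^2v|\le C_0\varepsilon,\qquad |v'|\le C_0\varepsilon\delta_n\qquad\text{on }U_n. \tag{12}$$
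So on the Whitney balls of $U_n$, the field $v'$ is very small, although by (11) its derivative is typically close to the nonzero, almost constant matrix $Dv$.

Draw one of the $N_d$ classes of Whitney balls of $U_n$ and a phase $\vartheta_0\in\{0,\pi/2,\pi,3\pi/2\}$, uniformly and independently. Let $B_j$ be a ball of this class meeting $U_{n+1}$. By (12), some component of $v$ has a gradient $\xi$ at $x_j$ with $1/d\le|\xi|\le C_0$. Let $\phi$ be the same component of $v'$, and take $a,b,c,c'$ from (10) for $(A(x_j),\xi)$. On $B_j$ we put
$$u=t\chi_j\big(\sqrt\varepsilon\,r_j\,a\sin\vartheta+c\,\phi\cos\vartheta\big)+t^2\chi_j^2\,c'\phi,\qquad \vartheta=\frac{b\cdot x}{\sqrt\varepsilon\,r_j}+\vartheta_0,$$
and we put $u=0$ outside these balls. Since $|\phi|\le C\varepsilon r_j$,
$$Du=t\chi_j\cos\vartheta\,(a\otimes b+c\otimes\nabla\phi)+t^2\chi_j^2\,c'\otimes\nabla\phi+O(\sqrt\varepsilon)|A| .$$
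In particular, $|Du|\le Ct|A|$. Moreover, $|D^2u|\le C(\varepsilon^{-1/2}r_j^{-1}+|D^2\phi|)|A|$. On $U_{k+l}$ we have $\delta_{k+l}\le\varepsilon\delta_n$ and $\delta_{k+l}|D^2\phi|\le C_0\varepsilon$. This gives regularity at level $k+l$ for small $\varepsilon$.

Fix $x\in U_{k+l}$. Let $\chi$ be the value at $x$ of the cutoff of the selected ball containing $x$, or $0$ if there is none. By (12), $|\nabla\phi(x)-\xi|\le|Dv-Dv'|(x)+C\varepsilon$. The averages of $\cos\vartheta$ and $\cos^2\vartheta$ over $\vartheta_0$ are $0$ and $1/2$. Taylor's formula, (3) and (10) therefore give
$$\frac{\mathbb E_{\vartheta_0}W(A+Du)}{W(A)}\le1-t^2\chi^2+Ct^2|Dv-Dv'|+C(t^3+\sqrt\varepsilon),$$
with $C$ independent of $R$. With probability at least $1/N_d$ we have $\chi=1$. By (11), the full expectation is at most
$$1-t^2/N_d+Ct^2R^{-1/2}+C(t^3+\sqrt\varepsilon).$$
Choose $R$ large, then $t$ and $\varepsilon$ small, and set $\gamma=1/(2N_d)$. ∎

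#### 2.2.4 Combination of Both Steps

Put $K_1=e^{F_0+3}$. We call a diffeomorphism $\Psi$ of $\mathbb R^d$ *$\eta$-flat* if for every ball $B(x,r)$ there is a matrix $L$ with $\det L>0$, $\kappa(L)\le K_1$ and
$$|\Psi(y)-\Psi(x)-L(y-x)|\le\eta r|L|\qquad\text{for } |y-x|\le r .$$
This property is needed only in Section 3.

**Proposition 1 (Gain of a Small Power).** *For $s,\eta>0$ there are $c,C>0$, depending only on $d,s,\eta$, with the following property. Let $\omega\in C_c(\Omega)$ be nonnegative, with $\langle\omega\rangle_Q\le2$ on all Whitney cubes. Then there is a random $\Psi\in\operatorname{Diff}_c(\Omega)$ such that $\kappa(D\Psi)\le K_1$, $|\Psi-\operatorname{id}|\le\delta_\Omega/2$, the inverse $\Psi^{-1}$ is $\eta$-flat, and*
$$\mathbb E\,J_\Psi(x)^{-s}\le C(1+\omega(x))^{-c}\qquad\text{for every }x. \tag{13}$$

*Proof.* We first build a chain. The centered maximal function $\mathcal M\omega$ is bounded and continuous. For $z\notin\Omega$, all Whitney cubes meeting $B(z,r)$ lie in $B(z,2r)$, so $\mathcal M\omega(z)\le2^{d+1}$. For $\Lambda\ge3^d$, the sets
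$$U_k=\{\mathcal M\omega>2^{d+1}\Lambda^k\}$$
therefore lie in $\Omega$, are compactly nested, and are eventually empty.

Let $x\in U_k$ and $r=\delta_k(x)$, and take $z\notin U_k$ with $|z-x|=r$. For $y\in B(x,r)$ and $\varrho\ge r$ we have $B(y,\varrho)\subset B(z,3\varrho)$, so the mean of $\omega$ over $B(y,\varrho)$ is at most $2^{d+1}\Lambda^{k+1}$. Hence $\mathcal M(\omega\mathbf 1_{B(z,3r)})>2^{d+1}\Lambda^{k+1}$ on $U_{k+1}\cap B(x,r)$. By the weak type inequality this set has measure at most $C\Lambda^{-1}|B(x,r)|$. Thus $\Lambda=C\varepsilon^{-d}$ yields an $\varepsilon$-chain.

We now choose $t$ small, then $t'$ as a small multiple of $t^2$, and finally $\varepsilon$ small. Put $\mu=\gamma t'^2$, $k_n=n(l+4)$ and $\Psi_0=\operatorname{id}$. Suppose that $A_n=D\Psi_n$ is regular at level $k_n$ and that $F(A_n)\le F_0+2$ on $U_{k_n}$. Conditionally on $\Psi_n$, add the field of Lemma 4 with amplitude $t'$. This raises $F$ by at most $Ct'\le t^2/40$. Then add the field of Lemma 3, at level $k_n+l$ and with amplitude $t$. The resulting map $\Psi_{n+1}$ satisfies the same assumptions at level $k_{n+1}$. We obtain $|A_{n+1}-A_n|\le Ct|A_n|$ everywhere, and
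$$\mathbb E\,W(A_n)\le(1-\mu^2)^n\,W(I)\qquad\text{on }U_{k_n}.$$

The sequence becomes constant, and we call its last member $\Psi$. On $U_{k_n}\setminus U_{k_{n+1}}$ we have $D\Psi=A_{n+1}$. So on this set $J_\Psi>0$, $F(D\Psi)\le F_0+3$ and
$$\mathbb E J_\Psi^{-s}\le\mathbb EW(A_{n+1})\le C(1-\mu^2)^n,\qquad \omega\le2^{d+1}\Lambda^{k_{n+1}} .$$
Outside $U_0$ we have $D\Psi=I$ and $\omega\le2^{d+1}$. This proves $\Psi\in\operatorname{Diff}_c(\Omega)$, the distortion bound, and (13).

The difference $\Psi_{n+1}-\Psi_n$ is supported in $U_{k_n+1}$. Integrating its derivative along a shortest segment to the complement of this set, and using (3), bounds it by $C\varepsilon\delta_{k_n}|A_n|$. These bounds decrease geometrically in $n$, so
$$|\Psi-\Psi_n|\le C\varepsilon\,\delta_{k_n}|A_n|. \tag{14}$$
For $n=0$ this gives $|\Psi-\operatorname{id}|\le\delta_\Omega/2$.

Given a ball $B(x,r)$, let $n$ be the first index with $t\delta_{k_n}(x)<r$. Put $L=I$ if $n=0$, and $L=A_{n-1}(x)$ otherwise. On the ball we have $|A_n-L|\le Ct|L|$ by (3), and $\delta_{k_n}\le2r/t$. By (14), $\Psi$ is $\eta'$-flat with $\eta'=C(t+\varepsilon/t)$, which we can make arbitrarily small.

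For the inverse, take a ball $B(y,\varrho)$. Put $x=\Psi^{-1}(y)$ and $r=\max_{|y'-y|\le\varrho}|\Psi^{-1}(y')-x|$, and let $L$ belong to $B(x,r)$. Then
$$|\Psi^{-1}(y')-x-L^{-1}(y'-y)|\le\eta'K_1r\qquad\text{for }|y'-y|\le\varrho .$$
If $\eta'K_1\le1/2$, this forces $r\le2\varrho|L^{-1}|$. Hence $\Psi^{-1}$ is $2K_1\eta'$-flat. ∎

### 2.3 Characterization of Resolvable Target Densities

We can now state the main result.

**Theorem 1 (Parameterization Tracking with Bounded Distortion).** *Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be bounded and open, and let $1<q<\infty$.*

*(i) For every $p\in(1,q)$ there are $K$ and $C$, depending only on $d,p,q$, such that every $f\ge0$ with $\|f\|_{p,q}<\infty$ admits a $\Phi\in\operatorname{QC}_K(\Omega)$ with*
$$\mathfrak R_q(\Phi)\le C\|f\|_{p,q}^q .$$
*If $f$ is positive and continuous on $\overline\Omega$, then $\Phi$ can be chosen in $\operatorname{Diff}_c(\Omega)$.*

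*(ii) Assume that the diameters of the components of $\mathbb R^d\setminus\Omega$ have a positive lower bound. For every $K$ there are $p\in(1,q)$ and $C$ such that*
$$\|f\|_{p,q}^q\le C\,\mathfrak R_q(\Phi)\qquad\text{for all } f\ge0 \text{ and all }\Phi\in\operatorname{QC}_K(\Omega).$$

*Proof.* For (i), first let $f$ be positive and continuous on $\overline\Omega$. We use Proposition 1 with $s=q$ and a fixed $\eta=\eta(d)$, which will be specified in Lemma 5. Given $p_0\in[p,q)$, define $p_1\in(p_0,q]$ by
$$1-\frac1{p_1}=\min\Big\{\Big(1+\frac cq\Big)\Big(1-\frac1{p_0}\Big),\ 1-\frac1q\Big\}.$$
Then
$$q\Big(\frac1{p_0}-\frac1{p_1}\Big)\le c\Big(1-\frac1{p_1}\Big). \tag{15}$$

Let $\beta=\beta_{p_0}f$ and $\omega_1=(f/\beta)^{p_0}$. The function $\omega_1$ has mean $1$ on each Whitney cube and is uniformly continuous in its interior. It is at most $2$ on all but finitely many cubes. So there is an $\omega$ as in Proposition 1 with $\omega_1\le2+\omega$. Let $\Psi$ be the associated random map. Jensen's inequality for the probability measure $\omega_1\,dx/|Q|$ gives
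$$\big\langle f^{p_1}J_\Psi^{1-p_1}\big\rangle_Q^{q/p_1}\le(\beta|_Q)^q\,\Big\langle\omega_1\cdot\omega_1^{\,q(1/p_0-1/p_1)}J_\Psi^{-q(1-1/p_1)}\Big\rangle_Q .$$
By (13) and Hölder's inequality, $\mathbb EJ_\Psi^{-q(1-1/p_1)}\le C(1+\omega)^{-c(1-1/p_1)}$. In view of (15), the right hand side has expectation at most $C(\beta|_Q)^q$. Hence some outcome $\Psi$ satisfies
$$\sum_Q|Q|\Big(\frac1{|Q|}\int_{\Psi(Q)}(\Psi_*f)^{p_1}\Big)^{q/p_1}\le C\|f\|_{p_0,q}^q .$$
Since $|\Psi-\operatorname{id}|\le\delta_\Omega/2$, both $\Psi(Q)$ and $\Psi^{-1}(Q)$ meet only boundedly many Whitney cubes, all of size comparable to $Q$. We conclude that
$$\|\Psi_*f\|_{p_1,q}\le C\|f\|_{p_0,q}.$$

The new density is again positive and continuous on $\overline\Omega$. Starting from $p_0=p$, we reach the exponent $q$ after $n_*=n_*(d,p,q)$ repetitions. Let $\Phi$ be the inverse of the composition of the $n_*$ maps. Its distortion is at most $K_1^{n_*}$, and (1) gives the estimate.

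For general $f$, choose positive $f_j\in C(\overline\Omega)$ converging to $f$ in $\|\cdot\|_{p,q}$, and hence in $L^1$. Let $\Psi_j$ be the corresponding compositions. By (Q2), a subsequence converges uniformly to some $\Psi\in\operatorname{QC}_K(\Omega)$. The densities $(\Psi_j)_*f_j$ are bounded in $L^q$, and by (Q1) they converge to $\Psi_*f$ weakly as measures. Lower semicontinuity of the $L^q$ norm proves (i).

For (ii), let $\Psi=\Phi^{-1}$ and let $Q$ be a Whitney cube. Take $z\notin\Omega$ nearest to $Q$. By assumption there is $z'\notin\Omega$ with $c_\Omega\operatorname{diam}Q\le|z'-z|\le\operatorname{diam}Q$. Both points are fixed by $\Psi$, so (Q3) gives $|\Psi(Q)|\le C|Q|$. Then (Q4) gives $\langle J_\Psi^r\rangle_Q\le C$. Define $p\in(1,q)$ by $p(q-1)/(q-p)=r$. By Hölder's inequality,
$$\langle f^p\rangle_Q^{q/p}\le\langle f^qJ_\Psi^{1-q}\rangle_Q\,\langle J_\Psi^r\rangle_Q^{(q-p)/p}\le C\langle f^qJ_\Psi^{1-q}\rangle_Q .$$
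Multiply by $|Q|$ and sum. ∎

The assumption in (ii) holds for smooth or polyhedral hold-all domains and shapes. In that setting, a target admits a quasiconformal pre-shape with finite $\mathfrak R_q$ if and only if $\|f\|_{p,q}<\infty$ for some $p>1$. For targets with compact support in $\Omega$, this says that $f\in L^p$ for some $p>1$, whatever the value of $q$.

**Remark 1 (Sharpness of the Exponents).** Part (ii) excludes $p=1$. The case $q=\infty$ would mean $\rho_\Phi\ge cf$ almost everywhere. For every null set there is an $L^p$ function tending to infinity on it, so this pointwise bound fails in general by [15].

**Remark 2 (Expansion of Arbitrary Sets).** Let $E$ be any measurable subset of a fixed compact set in $\Omega$. Take $f=\mathbf 1_E$, $q=2$ and $\Psi=\Phi^{-1}$. Then $|E|=\int_{\Psi(E)}\Psi_*f\le C|E|^{1/p}|\Psi(E)|^{1/2}$. So for each $\theta\in(0,1)$, a map with distortion at most $K(d,\theta)$ enlarges $E$ to measure at least $c|E|^\theta$.

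## 3 Realization on Computational Meshes

Let $\mathbb D$ be a compact Lipschitz polyhedron with a conforming simplicial mesh $\mathcal T$. We assume that each of its $N$ cells has diameter at most $h$ and inradius at least $h/\sigma$. Let $\Gamma$ be a union of $(d-1)$-faces, possibly empty, and put $\Omega=\operatorname{int}(\mathbb D)\setminus\Gamma$.

A *$K$-relocation* is a map $\Phi_h\in\operatorname{QC}_K(\Omega)$ that is affine on each cell. The cells $\Phi_h(T)$ then form a conforming mesh of $\mathbb D$ with the same connectivity, the same boundary and the same shape. Their ratios of diameter to inradius are at most $K\sigma$.

### 3.1 Node Relocation with Shape Regular Cells

Nodal interpolation of a quasiconformal map can invert cells. We therefore smooth the maps of Theorem 1 slightly above the mesh scale, one factor at a time.

**Lemma 5 (Smoothing of Compositions).** *There is $\eta=\eta(d)>0$ with the following property. Let $\Omega'$ be bounded and open, and let $\Phi$ be a composition of $n$ maps in $\operatorname{Diff}_c(\Omega')$ that are $\eta$-flat. For every $\ell>0$ there is a smooth orientation preserving diffeomorphism $G$ of $\mathbb R^d$ with*
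$$\kappa(DG)\le C,\qquad \ell|D^2G|\le C|DG|,\qquad |\Phi^{-1}\circ G-\operatorname{id}|\le C\ell, \tag{16}$$
*and with $G(x)=x$ whenever $\operatorname{dist}(x,\Omega')\ge C\ell$. Here $C=C(d,n)$.*

*Proof.* For $n=0$ take $G=\operatorname{id}$. Suppose $G$ has been found for $\Phi$, and let $\Theta$ be a further factor. By the inverse function theorem, the first two bounds in (16) give a constant $c>0$ with
$$B\big(G(x),c\varrho|DG(x)|\big)\subset G\big(B(x,\varrho)\big)\qquad\text{for }0<\varrho\le\ell. \tag{17}$$
After decreasing $c$, they also show that $r(y)=c\ell|DG(G^{-1}(y))|$ is $1$-Lipschitz.

Put $\tilde\Theta=S_{\tilde r}\Theta$. Let $L$ be the matrix that flatness of $\Theta$ assigns to $B(y,\tilde r(y))$. By (4), at the point $y$,
$$\tilde r^{-1}|\tilde\Theta-\Theta|+|D\tilde\Theta-L|+\tilde r|D^2\tilde\Theta|\le C_d\,\eta|L| .$$
For small $\eta(d)$, the matrix $D\tilde\Theta$ has positive determinant and condition number at most $2K_1$. By the chain rule, $\tilde\Theta\circ G$ satisfies the first two bounds in (16). It is the identity at distance $C\ell$ or more from $\Omega'$, because $r\le C\ell$ where $G$ is the identity. So it is a diffeomorphism.

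The image of $\partial B(y,\tilde r)$ under $\Theta$ has distance at least $(1/K_1-\eta)\tilde r|L|$ from $\Theta(y)$. Hence $\tilde\Theta(y)\in\Theta(B(y,\tilde r))$ for small $\eta$. By (17), this means $\tilde\Theta(G(x))=\Theta(G(x'))$ for some $x'\in B(x,\ell)$. The third bound for the pair $\Theta\circ\Phi$, $\tilde\Theta\circ G$ follows from the one for $\Phi$, $G$. ∎

**Theorem 2 (Equidistribution on Shape Regular Meshes).** *Let $1<p<q<\infty$. There are $K$ and $C$, depending only on $d,p,q,\sigma$, such that every $f\ge0$ with $\|f\|_{p,q}<\infty$ admits a $K$-relocation with*
$$\sum_{T\in\mathcal T}\Big(\int_{\Phi_h(T)}f\,dx\Big)^q\le C\,h^{d(q-1)}\|f\|_{p,q}^q . \tag{18}$$

*Proof.* We may assume $f\ne0$. Let $n_*$ be the number of factors in the proof of Theorem 1, and let $C_*$ be the constant of Lemma 5 for $n=n_*$. Put $\ell=\Lambda h$ with $\Lambda$ large, $R=C_*\ell+2h$ and $\Omega'=\{\delta_\Omega>R\}$. Let $f'=f\mathbf 1_{\{\delta_\Omega>2R\}}$.

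Where $f'\neq0$ we have $\delta_\Omega/2\le\delta_{\Omega'}\le\delta_\Omega$. So the norm $\|\cdot\|_{p,q}$ of $f'$, formed with the Whitney cubes of $\Omega'$, is at most $C\|f\|_{p,q}$. Choose a positive $f^*\in C(\overline{\Omega'})$ that obeys a bound of the same form and satisfies
$$\|f'-f^*\|_{L^1(\Omega')}^q\le h^{d(q-1)}\|f\|_{p,q}^q .$$
The proof of Theorem 1 on $\Omega'$ gives a composition $\Phi=\Psi^{-1}$ of $n_*$ $\eta$-flat maps with
$$\|\Psi_*f^*\|_{L^q}\le C\|f\|_{p,q},\qquad |\Psi-\operatorname{id}|\le C\delta_\Omega . \tag{19}$$
If $\Omega'$ is empty, we take $\Phi=\operatorname{id}$. All densities are extended by zero.

Let $G$ be given by Lemma 5. It is the identity outside $\mathbb D$ and on all cells meeting $\partial\mathbb D\cup\Gamma$. Let $\Phi_h$ be its nodal interpolant, extended by the identity. Fix $x_T\in T$ and put $A_T=DG(x_T)$. By (16), $|DG-A_T|\le C\Lambda^{-1}|A_T|$ on $B(x_T,3h)$, and therefore
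$$|D\Phi_h-A_T|+h^{-1}|\Phi_h-G|\le C\Lambda^{-1}|A_T|\qquad\text{on }T,$$
with $C$ independent of $\Lambda$. We fix $\Lambda$ so large that, by (17), the Lipschitz map $H=G^{-1}\circ\Phi_h$ satisfies $|H-\operatorname{id}|\le h$, and $|DH-I|\le1/2$ almost everywhere. Then $H$ is a homeomorphism of $\mathbb R^d$. So $\Phi_h=G\circ H$ is a $K$-relocation.

By (16), we have $\Psi(\Phi_h(T))\subset B(x_T,Ch)$. By (19), the points of $\Phi_h(T)$ with $\delta_\Omega\le2R$ also lie within distance $Ch$ of $x_T$, and so do the Whitney cubes containing them. Consequently,
$$\int_{\Phi_h(T)}f\le\int_{B(x_T,Ch)}\big(\Psi_*f^*+\beta_pf\big)+\int_{\Phi_h(T)}|f'-f^*| .$$
The balls $B(x_T,Ch)$ have bounded overlap. Hölder's inequality and summation over $T$ give (18). ∎

By Jensen's inequality, the left hand side of (18) is at least $N^{1-q}(\int f)^q$, with equality when all cells carry the same mass. As $N$ is comparable to $|\mathbb D|h^{-d}$, Theorem 2 attains the order of exact equidistribution.

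**Remark 3 (Necessity of the Condition on Meshes).** Fix $\mathbb D$, $\Gamma$ and $0\le f\in L^1$. Suppose that $K$-relocations achieve the order $h^{d(q-1)}$ in (18) along a sequence $h\to0$ with fixed $K$ and $\sigma$. Then the piecewise constant functions with value $|T|^{-1}\int_{\Phi_h(T)}f$ on $T$ are bounded in $L^q$. By (Q2), a subsequence converges weakly to $\Psi_*f$ for a quasiconformal $\Psi$. Theorem 1(ii) gives $\|f\|_{p,q}<\infty$ for some $p>1$.

### 3.2 Convergence Rates and Comparison with Adaptive Refinement

Let $V_k(\Phi_h)\subset H^1_0(\operatorname{int}\mathbb D)$ be the Lagrange finite element space of degree $k$ on the relocated mesh, and let $\mathbb P_k$ be the polynomials of degree at most $k$. Veeser's theorem [26] states that, for $y\in H_0^1(\operatorname{int}\mathbb D)$,
$$\min_{v\in V_k(\Phi_h)}\|\nabla(y-v)\|_{L^2}^2\le C\sum_{T\in\mathcal T}\ \min_{P\in\mathbb P_k}\|\nabla(y-P)\|_{L^2(\Phi_h(T))}^2, \tag{20}$$
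where $C$ depends only on $d$, $k$ and the shape regularity of the mesh.

**Theorem 3 (Optimal Rate by Node Relocation).** *Let $2d/(d+2)<\tau<2$. There are $K$ and $C$, depending only on $d,\tau,\sigma$, such that every $y\in H_0^1(\operatorname{int}\mathbb D)\cap W^{2,\tau}_{\rm loc}(\Omega)$ with $\|D^2y\|_{\tau,2}<\infty$ admits a $K$-relocation with*
$$\min_{v\in V_1(\Phi_h)}\|\nabla(y-v)\|_{L^2}\le C\,h\,\|D^2y\|_{\tau,2}.$$

*Proof.* Put $\tau_0=2d/(d+2)$. We apply Theorem 2 with
$$f=|D^2y|^{\tau_0},\qquad p=\tau/\tau_0,\qquad q=2/\tau_0=1+2/d .$$
The interior of each relocated cell $S$ lies in $\Omega$. Since $S$ is shape regular, the scale invariant Sobolev–Poincaré inequality gives
$$\min_{P\in\mathbb P_1}\|\nabla(y-P)\|_{L^2(S)}^2\le C\|D^2y\|_{L^{\tau_0}(S)}^2=C\Big(\int_Sf\Big)^q .$$
Now use (20) and (18), together with $d(q-1)=2$ and $\|f\|_{p,q}^q=\|D^2y\|_{\tau,2}^2$. ∎

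The hypothesis holds whenever $D^2y$ lies in $L^\tau(\Omega)$ and is square integrable near $\partial\mathbb D\cup\Gamma$. The set of interior singularities is arbitrary. For coercive second order state equations, Céa's lemma transfers the estimate to the Galerkin solution.

The rate $h\sim N^{-1/d}$ is that of optimal adaptive refinement [8, 9], and $\tau>2d/(d+2)$ is exactly the condition for $W^{2,\tau}$ to embed compactly into $H^1$. Without relocation, a bump inside a single interior cell shows that the worst case error is at least of order $h^{1-d(1/\tau-1/2)}$. This exponent tends to zero as $\tau$ approaches $2d/(d+2)$.

**Remark 4 (Higher Order and Fractional Smoothness).** For $0<\alpha\le k$, consider the maximal function
$$G_\alpha(x)=\sup_{r>0}\,r^{-\alpha-d/2}\min_{P\in\mathbb P_k}\|\nabla(y-P)\|_{L^2(B(x,r)\cap\mathbb D)},$$
which measures smoothness of order $1+\alpha$ in the manner of DeVore and Sharpley [27]. With $q=1+2\alpha/d$, the term of a cell $S$ in (20) is at most $C|S|^q\inf_SG_\alpha^2\le C(\int_SG_\alpha^{2/q})^q$. Theorem 2 with $f=G_\alpha^{2/q}$ therefore gives the error bound $Ch^\alpha\|G_\alpha\|_{\tau,2}$ in $V_k(\Phi_h)$ whenever $1/2<1/\tau<1/2+\alpha/d$. Values $\tau<1$ are allowed.

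## 4 Conclusion and Outlook

We have characterized, in every dimension $d\geq2$, the target densities that can be resolved in finite moments by deformations of bounded distortion which leave boundary and shape invariant. In the interior, Gehring's higher integrability is the only obstruction. The deformations can be realized on every quasi-uniform mesh, and there they give the convergence rate of optimal refinement without any change of connectivity.

These are existence results. The relocation depends on the function to be approximated, and the constants come in part from compactness arguments. It remains open whether a descent method for $\mathfrak R_q$ under a distortion constraint finds meshes of comparable quality. Targets that violate the condition of Theorem 1 near the boundary or the shape require nodes to slide along these sets, as they do in the tangential regularizations of [1]. A characterization for that case is a natural next step.
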